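\documentclass{amsart}
\usepackage{amssymb,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Rn}{\mathbb R^n}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Null--control and coercive boundary conditions]{Null--control and coercive boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Strongly parabolic systems with time-independent coefficients, analytic up to the boundary of a bounded $C^1$ domain, are null-controllable from any subset of positive measure under every coercive boundary condition. For $\partial_t+(-\triangle)^m$ the same holds in Lipschitz domains with constant less than $\cot\frac{\pi}{4m}$, and this bound is optimal for the underlying observability inequality.
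\end{abstract}
\maketitle

\section{Introduction}\label{S:1}
A parabolic evolution is given by an equation inside a domain and by a law on its boundary. Proofs of null-controllability normally rely on the precise form of both, and each new boundary condition calls for a new estimate. This paper asks how much one needs to know about the boundary.

Let $\Omega$ be a bounded connected Lipschitz domain in $\Rn$, $n\ge2$, and let $\omega\subset\Omega$ be a measurable set of positive measure. We consider the system
\begin{equation}\label{E:system}
\partial_tu+Lu=0\ \text{in}\ \Omega\times(0,T),\qquad L=\sum_{|\gamma|\le 2m}A_\gamma(x)\partial^\gamma,
\end{equation}
where $m\ge1$ and $u$ takes values in $\C^\ell$. Throughout, the matrices $A_\gamma$ are real-analytic in a neighborhood of $\overline\Omega$ and satisfy the Legendre--Hadamard condition
\begin{equation}\label{E:LH}
(-1)^m\re\sum_{|\gamma|=2m}\xi^\gamma A_\gamma(x)\eta\cdot\overline\eta\ge\delta|\xi|^{2m}|\eta|^2,\quad x\in\overline\Omega,\ \xi\in\Rn,\ \eta\in\C^\ell,
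\end{equation}
for some $0<\delta\le1$. We write $\|\cdot\|$ and $(\cdot\,,\cdot)$ for the norm and product of $L^2(\Omega)$.

For the Dirichlet heat equation and open $\omega$, null-controllability goes back to \cite{LR,FI}. Apraiz and Escauriaza \cite{AE} reached measurable sets $\omega$ by means of a propagation of smallness estimate for analytic functions \cite{Vessella}. They observed that this estimate can take the place of Carleman inequalities, and so covered self-adjoint Legendre--Hadamard systems and powers of the Laplacian, at the price of an analytic boundary. Non-self-adjoint evolutions and space-time measurable sets were treated in \cite{EMZ1,EMZ2}. For systems and higher order equations these works also assume an analytic boundary and Dirichlet conditions.

Other boundaries and boundary conditions have been handled for particular operators. The Dirichlet heat equation is null-controllable in locally star-shaped domains, which include convex domains, $C^1$ domains and those with Lipschitz constant less than $\frac12$ \cite{AEWZ}. Lipschitz metrics with Dirichlet or Neumann conditions are treated in \cite{BM}, bounded Robin coefficients in \cite{FGGP}, and Carleman inequalities for the Zaremba problem in \cite{CR}. For $\triangle^2$ in smooth domains, microlocal Carleman inequalities give the result for clamped conditions \cite{LeRR} and for a class of Lopatinski\u\i--\v Sapiro conditions \cite{ZR}. The case of $\triangle^m$, $m\ge3$, is raised in \cite[\S1.4]{ZR}.

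In the propagation argument of \cite{AE}, the Dirichlet condition and the analyticity of $\partial\Omega$ serve one purpose: to continue sums of eigenfunctions across $\partial\Omega$. It is natural to ask whether analyticity of the \emph{equation} alone suffices. We show that it does, and that all one needs to retain from the boundary law is the energy inequality
\begin{equation}\label{E:energy}
\tfrac12\tfrac{d}{dt}\|u(t)\|^2+\delta\|u(t)\|_{H^m(\Omega)}^2\le\delta^{-1}\|u(t)\|^2,\ \text{in}\ \mathcal D'(0,T).
\end{equation}

We say that $\Omega$ has \emph{aperture} $\beta\in(0,\frac\pi2)$ if near each boundary point it is, in suitable orthonormal coordinates, the region above a graph with Lipschitz constant at most $\cot\beta$. We work in two settings, each with its exponent $\alpha_0$:
\begin{itemize}
\item[(A)] $L$ is any operator as above, $\partial\Omega$ is $C^1$, and $\alpha_0=1$.
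\item[(B)] $L=(-\triangle)^m$, $\Omega$ has aperture $\beta$, and $\alpha_0=\frac{\pi}{2\beta}$.
\end{itemize}

\begin{theorem}\label{T:1}
Assume {\rm(A)}, or {\rm(B)} with $\beta>\frac\pi{4m}$. There are $N$ and $\kappa$, depending only on $L$, $\Omega$, $\omega$ and $\delta$, such that
\begin{equation}\label{E:obs}
\|u(T)\|\le e^{N/T^\kappa}\|u\|_{L^1(\omega\times(0,T))}
\end{equation}
whenever $0<T\le1$ and $u\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^m(\Omega))$ satisfies \eqref{E:system} and \eqref{E:energy}.
\end{theorem}

No boundary condition appears in this statement. For instance, it applies with one constant to all real solutions of the heat equation which are regular up to the boundary and have $u\,\partial_\nu u\le0$ there, whatever law, linear or not, produces that sign.

By a \emph{coercive boundary condition} for $L$ we mean a closed subspace $V$, with $H^m_0(\Omega)\subset V\subset H^m(\Omega)$, and a family of sesquilinear forms $a(t;\cdot\,,\cdot)$ on $V$, measurable and uniformly bounded in $t$, such that
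\begin{equation}\label{E:form}
\begin{gathered}
\re a(t;v,v)\ge\delta\|v\|^2_{H^m(\Omega)}-\delta^{-1}\|v\|^2,\\
a(t;\varphi,v)=(L\varphi,v),\qquad a(t;v,\varphi)=(v,L^*\varphi),
\end{gathered}
\end{equation}
for $v\in V$ and $\varphi\in C_0^\infty(\Omega)$. By G\aa rding's inequality the Dirichlet condition is always coercive. For the heat equation, other examples are Robin conditions with a coefficient in $L^\infty(\partial\Omega\times(0,T))$ and mixed Dirichlet--Neumann conditions on an arbitrary Borel partition of $\partial\Omega$. Nonlocal conditions are allowed. The controlled evolution is
\begin{equation}\label{E:control}
\begin{cases}
\langle\partial_tu,v\rangle+a(t;u,v)=(g\chi_\omega,v),\ &\text{for}\ v\in V\ \text{and a.e.}\ t\in(0,T),\\
u(0)=u_0.
\end{cases}
\end{equation}

\begin{theorem}\label{T:2}
Assume {\rm(A)}, or {\rm(B)} with $\beta>\frac\pi{4m}$. For every coercive boundary condition, $0<T\le1$ and $u_0\in L^2(\Omega)$, there is a control $g$ with
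\[
\|g\|_{L^\infty(\omega\times(0,T))}\le e^{N/T^\kappa}\|u_0\|
\]
such that the solution to \eqref{E:control} has $u(T)=0$. The constants depend on the boundary condition only through $\delta$.
\end{theorem}

As far as we know, for general systems this is new even for the Dirichlet condition, constant coefficients and a $C^\infty$ boundary. We do not claim an optimal value of $\kappa$. In the self-adjoint case we also obtain the spectral inequality of \cite{AE}, with the same growth in $\mu$ as soon as $\partial\Omega$ is $C^{1,1}$.

\begin{theorem}\label{T:3}
Assume {\rm(A)} or {\rm(B)} and let $\alpha>\alpha_0$. Consider a coercive boundary condition with $a$ Hermitian and independent of $t$, and let $\{e_j\}$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_j$. There is $N=N(L,\Omega,\omega,\delta,\alpha)$ such that
\begin{equation}\label{E:spectral}
\Big(\sum_{\lambda_j\le\mu^{2m}}|a_j|^2\Big)^{\frac12}\le e^{N\mu^\alpha}\int_\omega\Big|\sum_{\lambda_j\le\mu^{2m}}a_je_j\Big|\,dx
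\end{equation}
for all $\mu\ge1$ and $a_j\in\C$. If $\partial\Omega$ is $C^{1,1}$, then \eqref{E:spectral} holds with $\alpha=1$.
\end{theorem}

At a sufficiently sharp corner the boundary law does matter, even in a convex domain. The angle in Theorem \ref{T:1} is the exact threshold.

\begin{theorem}\label{T:4}
{\rm(i)} For all $n\ge2$ and $m\ge1$ there is a bounded convex domain $\Omega$ of aperture $\frac\pi{4m}$ with the following property. Given $T>0$ and $\omega\Subset\Omega$, there is $\delta>0$ such that the quotient $\|u(T)\|/\|u\|_{L^1(\omega\times(0,T))}$ is unbounded over the nonzero solutions to $\partial_tu+(-\triangle)^mu=0$ which satisfy \eqref{E:energy}.

{\rm(ii)} Let $\Omega$ be a cube in $\R^3$, $T>0$ and $\omega\Subset\Omega$. There is a Hermitian, time-independent, coercive boundary condition for $-\triangle$ under which \eqref{E:control} is not null-controllable at time $T$ with controls in $L^2(\omega\times(0,T))$.
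\end{theorem}

Theorems \ref{T:1}, \ref{T:2} and \ref{T:3} rest on an estimate of the rate at which smallness is lost on approaching the boundary. Set $\Omega_d=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>d\}$.

\begin{theorem}\label{T:5}
Assume {\rm(A)} or {\rm(B)} and let $\alpha>\alpha_0$. There is $N=N(L,\Omega,\omega,\alpha)$ with the following property. Let $f$ and $\Phi:(0,1]\to[1,\infty)$ satisfy
\begin{equation}\label{E:iterates}
\|L^kf\|\le e^{\Phi(r)}(2mk)!\,r^{-2mk},\ \text{for}\ k\ge0,\ 0<r\le1.
\end{equation}
If $0<d\le\frac12$ and $\|f\|_{L^1(\omega)}\le e^{-\tau}$, where
\begin{equation}\label{E:tau}
\tau\ge N\log(1/d)\sup_{d\le r\le1}r^{-\alpha}\Phi(r),
\end{equation}
then $|f|\le e^{-d^\alpha\tau/N}$ in $\Omega_d$.
\end{theorem}

Roughly, a solution can hide from $\omega$ only by living within a small distance $d$ of $\partial\Omega$. Observing it there costs $e^{d^{-\alpha}}$, while \eqref{E:energy} forces it to decay like $e^{-td^{-2m}}$. Dissipation wins when $\alpha<2m$.

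Several ingredients are borrowed. The duality argument in Lemma \ref{L:2} adapts John's quantitative form of Holmgren's theorem \cite{John}, and the idea of propagating only low frequencies is central in \cite{LL}. For the Laplacian, logarithmic stability up to the boundary, with exponents tied to the geometry, is studied in \cite{Phung,BD}. The backward iteration in time is a relative of the telescoping series used in \cite{AEWZ}. The right angle also appears in Escauriaza's counterexample to backward uniqueness for the heat equation in cones, described in \cite{LS}.

Section \ref{S:2} derives Theorems \ref{T:1}, \ref{T:2} and \ref{T:3} from Theorem \ref{T:5}; the $C^{1,1}$ case also uses Lemma \ref{L:2}. Section \ref{S:3} contains the counterexamples. Theorem \ref{T:5} and its lemmas are proved in Section \ref{S:4}.

\section{Proof of Theorems \ref{T:1}, \ref{T:2} and \ref{T:3}}\label{S:2}
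After decreasing $\delta$, we assume that the $A_\gamma$ are holomorphic and bounded by $\delta^{-1}$ in the $\delta$-neighborhood of $\Omega$ in $\C^n$. The letters $N\ge1$ and $0<\theta<1$ denote constants which depend only on the fixed data and may change from line to line.

On each vertical segment of a boundary chart, $\sup|v|^2\le N\int(|v|^2+|v||\nabla v|)$. Integrating this over the boundary layer and interpolating gives
\begin{equation}\label{E:layer}
\|v\|^2_{L^2(\Omega\setminus\Omega_d)}\le Nd\,\|v\|\,\|v\|_{H^1(\Omega)}\le Nd\,\|v\|^{2-\frac1m}\|v\|_{H^m(\Omega)}^{\frac1m},\quad d>0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:1}]
The hypothesis says that $\alpha_0<2m$. Fix $\alpha\in(\alpha_0,2m)$ and $\eta>0$ with
\begin{equation}\label{E:eta}
\frac{(1+\eta)\alpha}{2m}+4\eta<1.
\end{equation}
We may assume $u(T)\ne0$. Take any $\e>\|u\|_{L^1(\omega\times(0,T))}$ and set
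\[
F(t)=\log\big(e^{-t/\delta}\|u(t)\|/\e\big).
\]
By \eqref{E:energy}, $F$ is finite and nonincreasing on $[0,T]$, and
\begin{equation}\label{E:quotient}
\delta\int_{t'}^t\frac{\|u(s)\|^2_{H^m(\Omega)}}{\|u(s)\|^2}\,ds\le F(t')-F(t),\quad 0\le t'<t\le T.
\end{equation}
We claim there is $\tau_*\ge1$, depending only on the data, such that
\begin{equation}\label{E:claim}
F(t-\tau^{\eta-1})\ge\tau+\tau^{2\eta},\quad\text{when}\ \tau=F(t)\ge\tau_*\ \text{and}\ \tau^{\eta-1}\le t.
\end{equation}

Write $h=\tau^{\eta-1}$ and $A=\tau^{2\eta}$, and suppose that \eqref{E:claim} fails for a large $\tau$. Multiply $u$ and $\e$ by the same constant so that $e^{-(t-h)/\delta}\|u(t-h)\|=1$. Then
\[
\e\le e^{-\tau}\quad\text{and}\quad e^{-A}\le\|u(s)\|\le N,\ \text{for}\ t-h\le s\le t.
\]
By \eqref{E:quotient} there is $s_0$ in the middle third of $(t-h,t)$ with $\|u(s_0)\|^2_{H^m(\Omega)}\le NAh^{-1}\|u(s_0)\|^2$. From \eqref{E:layer}, for a small fixed $c>0$,
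\begin{equation}\label{E:lower}
\|u(s_0)\|_{L^2(\Omega_d)}\ge\tfrac12e^{-A},\quad\text{with}\ d=c\,(h/A)^{\frac1{2m}}=c\,\tau^{-\frac{1+\eta}{2m}}.
\end{equation}

Let $q=1+\frac\eta2$. Fix a Gevrey function $\chi\in C_0^\infty(-\frac16,\frac16)$ with $|\chi|\le\chi(0)=1$ and $|\chi^{(k)}|\le(Nk^q)^k$ for $k\ge1$. For $\sigma\in\R$ define
\[
\chi_\sigma(s)=\chi\big(\tfrac{s-s_0}h\big)e^{-i\sigma(s-s_0)},\qquad f_\sigma=\int\chi_\sigma(s)u(s)\,ds.
\]
The solution $u$ is smooth in $\Omega\times(0,T)$, and $u(s_0)=\frac1{2\pi}\int f_\sigma\,d\sigma$ in $\Omega$. We split this integral at $|\sigma|=\Sigma=(A^2/d)^{2m}$.

\emph{Low frequencies.} From the equation, $L^kf_\sigma=\int\chi_\sigma^{(k)}u\,ds$, and $|\chi_\sigma^{(k)}|\le(|\sigma|+Nk^q/h)^k$. By Stirling's formula, $f_\sigma$ satisfies \eqref{E:iterates} with
\[
\Phi(r)=N\Big(1+r|\sigma|^{\frac1{2m}}+(r^{2m}/h)^{\frac1{2m-q}}\Big).
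\]
Each term of $r^{-\alpha}\Phi(r)$ is a power of $r$, so its maximum over $[d,1]$ is at an endpoint. Since $\alpha>1$ and $d^{2m}\le h$, we get for $|\sigma|\le\Sigma$
\[
\sup_{d\le r\le1}r^{-\alpha}\Phi(r)\le N\Big(A^2d^{-\alpha}+h^{-\frac1{2m-q}}\Big)\le N\Big(\tau^{\frac{(1+\eta)\alpha}{2m}+4\eta}+\tau^{\frac{1-\eta}{1-\eta/2}}\Big).
\]
Both exponents are less than $1$, so \eqref{E:tau} holds when $\tau$ is large. Also $\|f_\sigma\|_{L^1(\omega)}\le\e\le e^{-\tau}$. Theorem \ref{T:5} and \eqref{E:eta} now give
\begin{equation}\label{E:low}
|f_\sigma|\le e^{-d^\alpha\tau/N}\le e^{-A^2}\ \text{in}\ \Omega_d,\ \text{when}\ |\sigma|\le\Sigma.
\end{equation}

\emph{High frequencies.} Solutions $v$ to \eqref{E:system} satisfy the interior estimate \cite{Eidelman}
\[
\|\partial_tv\|_{L^2(P_r)}\le Nr^{-2m}\|v\|_{L^2(P_{2r})},\qquad P_r=B_r(x)\times(s-r^{2m},s),
\]
when $P_{2r}\subset\Omega\times(0,T)$. Apply it successively to $u,\partial_tu,\dots,\partial_t^{k-1}u$, on coverings of bounded overlap by cylinders with $r=d/(4k)$. Altogether we lose at most $d$ in space and $Nd^{2m}$ in time, and $Nd^{2m}\le h/6$ for large $\tau$. Hence
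\[
\|\partial_t^ku\|_{L^2(\Omega_d\times(s_0-\frac h6,s_0+\frac h6))}\le(Nk/d)^{2mk},\quad k\ge1.
\]
Because $k^q/h\le(k/d)^{2m}$, a bound of the same form holds for $\partial_t^k(\chi_0u)$. Integrating by parts $k$ times in the definition of $f_\sigma$ and optimizing in $k$,
\begin{equation}\label{E:high}
\|f_\sigma\|_{L^2(\Omega_d)}\le Ne^{-d|\sigma|^{1/(2m)}/N},\quad\sigma\in\R.
\end{equation}

From \eqref{E:low} and \eqref{E:high}, $\|u(s_0)\|_{L^2(\Omega_d)}\le N\tau^Ne^{-A^2/N}$. This contradicts \eqref{E:lower} when $\tau$ is large, and \eqref{E:claim} is proved.

Suppose now that $F(T)\ge\tau_*$ and $\frac4\eta F(T)^{-\eta}\le T$. Starting from $t_0=T$, set $\tau_j=F(t_j)$ and $t_{j+1}=t_j-\tau_j^{\eta-1}$. If $t_0,\dots,t_J\ge0$, then by \eqref{E:claim} the intervals $(\tau_j,\tau_j+\tau_j^{2\eta})$, $j\le J$, are disjoint, and
\[
T-t_{J+1}=\sum_{j\le J}\tau_j^{\eta-1}\le4\sum_{j\le J}\int_{\tau_j}^{\tau_j+\tau_j^{2\eta}}\frac{ds}{s^{1+\eta}}\le\frac4\eta F(T)^{-\eta}\le T.
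\]
So every $t_j$ lies in $[0,T]$ and $F(t_j)\to\infty$, which is impossible because $F\le F(0)$. Thus $F(T)\le NT^{-1/\eta}$. Letting $\e$ decrease to $\|u\|_{L^1(\omega\times(0,T))}$ gives \eqref{E:obs} with $\kappa=1/\eta$.
\end{proof}

\begin{remark}
The $H^m$ term in \eqref{E:energy} cannot be dropped. The harmonic polynomials $(x_1+ix_2)^k$ are stationary solutions to the heat equation in the unit ball, and they violate \eqref{E:obs} for every $\omega\Subset\Omega$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T:2}]
By Lions' theorem \cite[Chapter 3]{LM}, \eqref{E:control} and its backward adjoint are well posed in $C([0,T];L^2(\Omega))\cap L^2(0,T;V)$. If $\varphi$ solves the adjoint problem, then
\[
(u(T),\varphi(T))=(u_0,\varphi(0))+\int_0^T\!\!\int_\omega g\cdot\overline\varphi\,dxdt.
\]
By \eqref{E:form}, $\varphi(T-t)$ satisfies \eqref{E:energy}, and \eqref{E:system} with $L^*$ in place of $L$. Theorem \ref{T:1} applies to $L^*$ and gives $\|\varphi(0)\|\le e^{N/T^\kappa}\|\varphi\|_{L^1(\omega\times(0,T))}$. By the Hahn--Banach theorem there is $g$, with the stated bound, for which the right-hand side of the identity vanishes for all $\varphi$. As $\varphi(T)$ is arbitrary, $u(T)=0$.
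\end{proof}

\begin{proof}[Proof of Theorem \ref{T:3}]
Let $f=\sum_{\lambda_j\le\mu^{2m}}a_je_j$ have $\|f\|=1$, and set $\e=\|f\|_{L^1(\omega)}$. By \eqref{E:form}, $Le_j=\lambda_je_j$ in $\Omega$, $\lambda_j\ge-\delta^{-1}$ and $\|f\|_{H^m(\Omega)}\le N\mu^m$. Thus $\|L^kf\|\le(\mu/\delta)^{2mk}$, and \eqref{E:iterates} holds with $\Phi(r)=1+\mu r/\delta$. By \eqref{E:layer}, for a small fixed $c>0$,
\begin{equation}\label{E:half}
\|f\|_{L^2(\Omega_d)}\ge\tfrac12,\quad\text{with}\ d=c/\mu.
\end{equation}
Fix $\alpha'\in(\alpha_0,\alpha)$. Then $r^{-\alpha'}\Phi(r)\le N\mu^{\alpha'}$ on $[d,1]$. If $\e\le\exp(-N_1\mu^{\alpha'}\log(2\mu))$ with $N_1$ large, Theorem \ref{T:5} with exponent $\alpha'$ contradicts \eqref{E:half}. This proves \eqref{E:spectral}.

Let now $\partial\Omega$ be $C^{1,1}$. By the interior ball condition there is a fixed $R\le\delta/10$ such that, taking $c\le R$, each $x\in\Omega_d$ has a ball $B^x$ of radius $R$ with $B_d(x)\subset B^x\subset\Omega$. The concentric balls of radius $R/4$ lie in a fixed compact subset of $\Omega$. Hence \eqref{E:interior} and Lemma \ref{L:2} below, rescaled to $B^x$, give
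\[
\Big|\int_{B^x}e^{-iy\cdot\xi}f(y)\,dy\Big|\le e^{N(\mu+|\xi|)}\e^\theta,\quad x\in\Omega_d,\ \xi\in\Rn.
\]
Extend $f$ by zero outside $\Omega$. Let $\psi$ be a Schwartz function with $\int\psi=1$ and $\widehat\psi$ supported in $B_1$, and set $\psi_s(y)=s^n\psi(sy)$ for $s\ge\mu$. Splitting $f$ into its parts inside and outside $B^x$,
\[
|\psi_s*f(x)|\le e^{Ns}\e^\theta+\int_{|y|\ge d}|\psi_s(y)||f(x-y)|\,dy,\quad x\in\Omega_d.
\]
The last term has $L^2$ norm at most $N/(sd)$.

Next, $\|f(\cdot-y)-f\|^2_{L^2(\Rn)}\le N\mu|y|$. This is trivial for $\mu|y|\ge1$. Otherwise use $\|\nabla f\|\le N\mu$ at distance more than $|y|$ from $\partial\Omega$, and \eqref{E:layer} on the rest. Thus $\|\psi_s*f-f\|_{L^2(\Rn)}\le N(\mu/s)^{1/2}$, and \eqref{E:half} yields
\[
\tfrac12\le e^{Ns}\e^\theta+N(\mu/s)^{\frac12}.
\]
Taking for $s$ a large fixed multiple of $\mu$ gives $\e\ge e^{-N\mu}$.
\end{proof}

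\section{Proof of Theorem \ref{T:4}}\label{S:3}
Write $z=x_1+ix_2$. Both examples come from the entire function
\[
h(z)=\exp(-Kz^{2m}-z),\quad K>0,
\]
in the sector $|\arg z|\le\frac\pi{4m}$. There $\re z^{2m}\ge0$ and $\re z\ge|z|/\sqrt2$. Moreover, $\re(z+t)^{2m}$ increases with $t\ge0$, so $|h(z+t)|\le e^{-t}|h(z)|$.

\begin{proof}[Proof of {\rm(i)}]
We pass from $h$ to a solution of the Helmholtz equation by a series of Vekua's type \cite{Vekua}. Set $Ih(z)=\int_0^\infty h(z+t)\,dt$. Then $(I^{k+1}h)'=-I^kh$ and $|I^kh|\le|h|$ in the sector. Define
\[
w=\sum_{k\ge0}\frac1{k!}\Big(\frac{\overline z}4\Big)^kI^kh(z).
\]
Termwise differentiation gives $\triangle w=4\partial_z\partial_{\overline z}w=-w$. Also $w(0)=1$ and
\[
|w|\le e^{|z|/4}|h|\le e^{-K\re z^{2m}-|z|/4}.
\]
Each derivative of $w$ satisfies the same bound, up to a polynomial factor in $|z|$.

Let $\Gamma=\{x\in\Rn:x_1>|x|\cos\frac\pi{4m}\}$, and let $\Omega$ be the interior of the convex hull of the origin and a ball inscribed in $\Gamma$. It coincides with $\Gamma$ near the origin and is $C^1$ elsewhere, so it has aperture $\frac\pi{4m}$. For $x\in\Gamma$, $z$ lies in the open sector and $|z|\ge|x|/\sqrt2$. Hence $w\in H^m(\Gamma)$, and for $\mu\ge1$
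\[
\|w(\mu\,\cdot)\|\ge\mu^{-\frac n2}/N_K,\qquad\|w(\mu\,\cdot)\|_{H^m(\Omega)}\le N_K\,\mu^{m-\frac n2}.
\]
Therefore $u=e^{-\mu^{2m}t}w(\mu x)$ solves $\partial_tu+(-\triangle)^mu=0$ and satisfies \eqref{E:energy} with $\delta$ independent of $\mu$. Since $\omega\Subset\Gamma$, we can fix $K$ so that $K\re z^{2m}\ge2T$ on $\omega$. Then $|u|\le e^{-2T\mu^{2m}}$ on $\omega\times(0,T)$, whereas $\|u(T)\|\ge\mu^{-n/2}e^{-T\mu^{2m}}/N_K$. Now let $\mu\to\infty$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Here $m=1$. After a rigid motion and a scaling, $\Omega=S\times(0,\pi)$, where $S$ is the square of side $\pi$ contained in $|\arg z|<\frac\pi4$ with a vertex at $0$. Fix $K$ with $K\re z^2\ge2T$ on $\omega$, and let $h_k(z)=h(kz)$.

A function $u\in H^1(\Omega)$ which vanishes for $x_3=0$ and $x_3=\pi$ can be expanded as $u=\sum_{k\ge1}u_k(z)\sin kx_3$. Let $V$ be the closed subspace of those $u$ for which
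\[
u_k=v_k+c_kh_k,\quad\text{with}\ v_k\in H^1_0(S),\ c_k\in\C,\ \text{for every}\ k.
\]
It contains $H_0^1(\Omega)$. As in Krein's extension of the Laplacian, we give no planar energy to the harmonic parts and define
\[
a(u,\widetilde u)=\frac\pi2\sum_{k\ge1}\int_S\Big(\nabla v_k\cdot\overline{\nabla\widetilde v_k}+k^2u_k\overline{\widetilde u_k}\Big).
\]
Since $h_k$ is harmonic, $\nabla h_k$ is orthogonal to $\nabla H^1_0(S)$. So $a$ is bounded on $V$, and it equals $(\nabla u,\nabla\widetilde u)$ when either argument is in $H^1_0(\Omega)$. This gives the identities in \eqref{E:form}.

Let $S_k=S\cap B_{1/k}$. By scaling, $\|\nabla h_k\|_{L^2(S)}\le N_K$, and $k\|h_k\|_{L^2(S_k)}$ is a positive constant. As $v_k$ vanishes on the straight sides of $S_k$, Poincar\'e's inequality gives
\[
|c_k|\le N_K\,k\|u_k-v_k\|_{L^2(S_k)}\le N_K\big(k\|u_k\|_{L^2(S)}+\|\nabla v_k\|_{L^2(S)}\big).
\]
Hence $\|u\|^2_{H^1(\Omega)}\le N_K\,a(u,u)$, and the boundary condition is coercive.

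The function $e_k=h_k\sin kx_3$ is an eigenfunction with eigenvalue $k^2$. It satisfies $\|e_k\|\ge1/(N_Kk)$ and $|e_k|\le e^{-2Tk^2}$ on $\omega$. By duality, null-controllability at time $T$ would imply $e^{-Tk^2}\|e_k\|\le N\|e_k\|_{L^2(\omega)}$ for all $k$, which is false.
\end{proof}

\section{Proof of Theorem \ref{T:5}}\label{S:4}
We recall the propagation of smallness from measurable sets and then prove four lemmas. The statement below is the estimate of \cite{Vessella}, \cite[Theorem 3]{AE}, combined with a chain of balls and with the two-constants theorem along complex lines.

\begin{theorem}\label{T:6}
Let $G\subset\Rn$ be bounded, open and connected, and let $E\subset G$ have positive measure. If $f$ is holomorphic and $|f|\le M$ in the $\rho$-neighborhood of $G$ in $\C^n$, then
\[
|f|\le N\|f\|_{L^1(E)}^\theta M^{1-\theta}
\]
in its $\frac\rho2$-neighborhood, where $N$ and $\theta$ depend on $G$, $E$ and $\rho$.
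\end{theorem}

For an open set $G$ and $r>0$ define
\[
[f]_{G,r}=\sup_{k\ge0}\frac{r^{2mk}}{(2mk)!}\|L^kf\|_{L^2(G)}.
\]
This quantity increases with $G$ and $r$, and \eqref{E:iterates} says that $[f]_{\Omega,r}\le e^{\Phi(r)}$.

Call an operator \emph{normalized} if its coefficients are holomorphic and bounded by $\delta^{-1}$ in the complex ball of radius $10$, and \eqref{E:LH} holds on $\overline{B_1}$. If $B_r(x_0)\subset\Omega$ and $r\le\delta/10$, then $r^{2m}L$ is normalized in the variable $(x-x_0)/r$. In Lemmas \ref{L:1}, \ref{L:2} and \ref{L:3} we assume that
\[
L\ \text{is normalized},\qquad[f]_{B_1,1}\le1,\qquad\e=\|f\|_{L^1(B_{1/4})}.
\]
Their constants depend only on $n$, $m$, $\ell$ and $\delta$, unless a subscript says otherwise. The first lemma is a form of the theorem of elliptic iterates, proved by adding a variable as in \cite{AE}.

\begin{lemma}\label{L:1}
If $0<d\le1$ and $|x|\le1-d$, then $f$ extends holomorphically to the complex ball of center $x$ and radius $d/N$, where $|f|\le Nd^{-n/2}$.
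\end{lemma}

\begin{proof}
The series
\[
U(\cdot\,,y)=\sum_{k\ge0}(-1)^{(m+1)k}\frac{y^{2mk}}{(2mk)!}L^kf
\]
converges in $L^2(B_1)$ for $|y|\le\frac12$, with norm at most $2$. It solves the elliptic system $LU+(-1)^m\partial_y^{2m}U=0$, and $U(\cdot\,,0)=f$. The interior analyticity estimates \cite{MN}, in the ball of center $(x,0)$ and radius $d/2$, give $|\partial^\gamma f(x)|\le Nd^{-n/2}|\gamma|!\,(N/d)^{|\gamma|}$.
\end{proof}

Return for a moment to $\Omega$. Lemma \ref{L:1}, rescaled to small interior balls, and Theorem \ref{T:6} show that for each compact set $C\subset\Omega$ there are $N$ and $\theta$, depending also on $C$ and $\omega$, with
\begin{equation}\label{E:interior}
\|f\|_{L^\infty(C)}\le N\|f\|_{L^1(\omega)}^\theta[f]_{\Omega,1}^{1-\theta}.
\end{equation}

The next lemma carries the smallness of the low frequencies up to the boundary of the ball, with an exponent that does not degenerate.

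\begin{lemma}\label{L:2}
For all $\xi\in\Rn$, $\big|\int_{B_1}e^{-ix\cdot\xi}f(x)\,dx\big|\le Ne^{N|\xi|}\e^\theta$.
\end{lemma}

\begin{proof}
Let $L^t$ be the transpose of $L$, and let $g_{-1}(x)=e^{-ix\cdot\xi}b$, with $b$ a unit vector in $\C^\ell$. For $k\ge0$ let $g_k$ be the analytic solution near $\partial B_1$ to $L^tg_k=g_{k-1}$ whose derivatives of order less than $2m$ vanish on $\partial B_1$. We claim there is $\rho<1$, independent of $k$ and $\xi$, such that all the $g_k$ are analytic on the shell $D=\{\rho\le|x|\le1\}$ and
\begin{equation}\label{E:CK}
\|g_k\|_{C^{2m}(D)}\le\frac{Ne^{N|\xi|}}{2^k(2mk)!},\quad k\ge0.
\end{equation}

To see this, add two complex variables $y$, $w$ and solve
\[
(L^t-w\,\partial_y^{2m})v=\frac{g_{-1}(x)}{1-y},
\]
with zero Cauchy data on $x_1^2+\dots+x_n^2=1$, near the compact set $\partial B_1\times\{y=0\}\times\{|w|\le2\}$. By \eqref{E:LH} the hypersurface is uniformly non-characteristic there. In the linear Cauchy--Kovalevskaya theorem \cite[Chapter 3]{JohnBook}, the size of the neighborhood where the solution exists depends on the right-hand side only through its domain of holomorphy, and the solution is bounded by a constant times the supremum of the right-hand side. The local solutions agree by uniqueness. Thus $v$ is holomorphic and bounded by $Ne^{N|\xi|}$ in a fixed complex neighborhood of that compact set.

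Expand $v=\sum_kw^kv_k(x,y)$. Then $L^tv_0=g_{-1}/(1-y)$ and $L^tv_k=\partial_y^{2m}v_{k-1}$, with zero Cauchy data. By uniqueness, $v_k=g_k(x)\,\partial_y^{2mk}(1-y)^{-1}$. So $(2mk)!\,g_k=v_k(\cdot\,,0)$, and Cauchy's estimates in $w$ and $x$ give \eqref{E:CK}.

Fix $\rho'\in(\rho,1)$ and a smooth function $\zeta$ which vanishes near $\overline{B_\rho}$ and equals $1$ outside $B_{\rho'}$. Set $J_k=\int_{B_1}\zeta\,L^kf\cdot g_{k-1}\,dx$. Since $\zeta g_k\in H_0^{2m}(B_1)$, while $L^kf$ and $L^{k+1}f$ are in $L^2(B_1)$, we may integrate by parts to get
\[
J_k=J_{k+1}-\int_{B_{\rho'}}L^kf\cdot[L^t,\zeta]g_k\,dx.
\]
By \eqref{E:CK} and $[f]_{B_1,1}\le1$, $J_k\to0$. Summing in $k$ and adding the integral of $(1-\zeta)f\cdot g_{-1}$,
\[
\Big|\int_{B_1}f\cdot g_{-1}\,dx\Big|\le Ne^{N|\xi|}\sum_{k\ge0}2^{-k}\frac{\|L^kf\|_{L^2(B_{\rho'})}}{(2mk)!}.
\]

By Lemma \ref{L:1} and Theorem \ref{T:6}, $|f|\le N\e^\theta$ in a fixed complex neighborhood of $B_{\rho'}$. Use Cauchy's estimates on $k$ nested neighborhoods with gaps comparable to $1/k$. Each application of $L$ costs a factor $Nk^{2m}$, so $\|L^kf\|_{L^2(B_{\rho'})}\le N^{k+1}(2mk)!\,\e^\theta$. The last sum is therefore at most
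\[
\sum_{k\ge0}2^{-k}\min\{1,N^{k+1}\e^\theta\}\le\sum_{k\ge0}2^{-k}\big(N^{k+1}\e^\theta\big)^{\theta'},
\]
and it suffices to choose $\theta'\in(0,1)$ with $N^{\theta'}\le\frac32$.
\end{proof}

\begin{lemma}\label{L:3}
If $0<d\le1$ and $|x|\le1-d$, then $|f(x)|\le N_d\,\e^{\theta d}$, with $\theta$ independent of $d$.
\end{lemma}

\begin{proof}
For each integer $k>n$ there is $\varphi\in C_0^\infty(B_{d/2}(x))$ with $\varphi(x)=1$ and $|\partial^\gamma\varphi|\le(Nk/d)^{|\gamma|}$ for $|\gamma|\le k$ \cite[\S1.4]{Hormander}. By Lemma \ref{L:1}, $|\partial^\gamma f|\le N_d(Nk/d)^{|\gamma|}$ on $B_{d/2}(x)$ for $|\gamma|\le k$. Integration by parts gives $N_1$, independent of $k$ and $d$, such that with $R=N_1k/d$,
\[
|\widehat\varphi(\xi)|+|\widehat{\varphi f}(\xi)|\le N_d\min\big\{1,e^{-k}(R/|\xi|)^k\big\}.
\]
In particular, the integral of the left-hand side over $|\xi|>R$ is at most $N_dR^ne^{-k}$.

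For $|\xi|\le R$ we use
\[
\widehat{\varphi f}(\xi)=(2\pi)^{-n}\int\widehat\varphi(\xi')\,\widehat{f\chi_{B_1}}(\xi-\xi')\,d\xi'.
\]
Apply Lemma \ref{L:2} where $|\xi'|\le R$, and the bound $|\widehat{f\chi_{B_1}}|\le N$ elsewhere. Fourier inversion then yields
\[
|f(x)|\le N_dR^{2n}\big(e^{NR}\e^\theta+e^{-k}\big)\le N_d\big(e^{N_2k/d}\e^\theta+e^{-k/2}\big),
\]
with $N_2$ independent of $k$ and $d$. We may assume $\e>0$. Take for $k$ the integer part of $\frac{\theta d}{2N_2}\log\frac1\e$. If $k>n$ we obtain the lemma. Otherwise $\e^d$ is bounded from below, and Lemma \ref{L:1} suffices.
\end{proof}

For a point $p$ and a unit vector $e$, let $\Gamma(p,e)=\{x:(x-p)\cdot e>|x-p|\cos\beta\}$. In case (B), $\beta$ is the aperture of $\Omega$. A $C^1$ domain has every aperture less than $\frac\pi2$, so in case (A) we are free to choose $\beta$.

\begin{lemma}\label{L:4}
Assume {\rm(A)} or {\rm(B)} and let $\alpha>\alpha_0$. In case {\rm(A)}, let $\beta$ be sufficiently close to $\frac\pi2$. There are $K\ge2$, $0<c<\frac12\sin\beta$ and $N$ such that the balls $Q_r=B_{cr}(p+re)$ satisfy
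\[
\|f\|_{L^\infty(Q_{r/K})}\le N\|f\|_{L^\infty(Q_r)}^{K^{-\alpha}}\big(r^{-\frac n2}[f]_{\Omega,10r}\big)^{1-K^{-\alpha}},
\]
whenever $r\le\delta/10$, $\Gamma(p,e)\cap B_{10r}(p)\subset\Omega$ and $[f]_{\Omega,10r}<\infty$.
\end{lemma}

\begin{proof}
Rescale so that $p=0$, $r=1$ and $[f]_{\Gamma\cap B_{10},10}\le1$, where $\Gamma=\Gamma(0,e)$. Let $\e=\|f\|_{L^\infty(Q_1)}$. We must show that $|f|\le N\e^{K^{-\alpha}}$ on $Q_{1/K}$. By Lemma \ref{L:1} we may assume $0<\e\le1$.

\emph{Case} (A). With $\theta$ from Lemma \ref{L:3}, choose $K\ge2$ so that $\theta/(2K)\ge K^{-\alpha}$. This is possible because $\alpha>1$. Take $c=\frac14$ and $\sin\beta\ge1-\frac1{4K}$. The ball $B_{\sin\beta}(e)$ lies in $\Gamma\cap B_{10}$, and for $x\in Q_{1/K}$
\[
|x-e|\le1-\tfrac3{4K}\le\big(1-\tfrac1{2K}\big)\sin\beta.
\]
Lemma \ref{L:3} in that ball, with $d=\frac1{2K}$, gives the claim.

\emph{Case} (B). We use the classical continuation of a harmonic function along an axis of revolution. Choose $\beta_1<\beta_2<\beta_3<\beta$ with $a=\frac\pi{2\beta_1}<\alpha$. Take $c\le\frac14$ so small that $B_{4c}(e)\subset\Gamma$, and that unit vectors $e'$ with $|e'-e|\le2c$ make an angle at most $\frac12(\beta-\beta_3)$ with $e$. Every point of $Q_{1/K}$ has the form $z_0e'$, with such an $e'$ and $\frac1{2K}\le z_0\le1$.

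On compact subsets of $\Gamma\cap B_{10}$, interior regularity bounds the $L^2$ norm of $\triangle^{mk+i}f$, $0\le i<m$, by a constant times the norms of $L^kf$ and $L^{k+1}f$ in $L^2(\Gamma\cap B_{10})$. Hence
\[
U(x,y)=\sum_{j\ge0}\frac{y^{2j}}{(2j)!}(-\triangle)^jf(x)
\]
is harmonic in $W=(\Gamma\cap B_{10})\times(-10,10)$. It is bounded independently of $f$ on compact subsets of $W$, and $U(\cdot\,,0)=f$.

Write $X\in\R^{n+1}$ as $X=se'+X'$ with $X'\perp e'$, and set $\zeta(X)=s+i|X'|$. The solids
\[
\{X:\arg\zeta(X)\le\beta_3,\ \tfrac14K^{-2}\le|X|\le4\}
\]
lie in a compact subset of $W$ which does not depend on $e'$. Let $\psi$ be a cutoff supported in this solid and equal to $1$ when $\zeta(X)$ is near the set
\[
Z=\{z\in\C:|\arg z|\le\beta_2,\ \tfrac12K^{-2}\le|z|\le3\}.
\]
Representing $\psi U$ as a Newtonian potential, we have for real $z\in Z$
\[
f(ze')=c_n\int_{\R^{n+1}}\big[(z-\zeta(X))(z-\overline{\zeta(X)})\big]^{-\frac{n-1}2}\triangle_X(\psi U)\,dX.
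\]
On the support of $\triangle_X(\psi U)$, both $\zeta$ and $\overline\zeta$ stay at a positive distance from the simply connected set $Z$. So $g(z)=f(ze')$ extends holomorphically to $Z$, with $|g|\le N_K$.

By Lemma \ref{L:1} and Theorem \ref{T:6}, $|f|\le N\e^\theta$ on $B_{3c}(e)$. Hence $|g|\le N\e^\theta$ on $(1-c,1+c)$. The two-constants theorem in $Z\cap\{|z|>\frac12\}$ gives $|g|\le N_K\e^{\theta_1}$ on the arc $|z|=1$, $|\arg z|\le\beta_1$, with $\theta_1$ independent of $K$. It follows that
\[
\log|g(z)|\le\log N_K+\theta_1\big(\re z^a-K^{-2a}\big)\log\e
\]
on the boundary of the region $|\arg z|\le\beta_1$, $K^{-2}\le|z|\le1$. Indeed, the bracket is at most $1$ on the outer arc and nonpositive on the rest of the boundary. By the maximum principle the inequality holds at $z_0$. Since $a<\alpha$, we have $\theta_1\big((2K)^{-a}-K^{-2a}\big)\ge K^{-\alpha}$ for large $K$, and the claim follows.
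\end{proof}

\begin{proof}[Proof of Theorem \ref{T:5}]
Take $\beta$, $K$ and $c$ from Lemma \ref{L:4}, and set $H=\sup_{d\le r\le1}r^{-\alpha}\Phi(r)$. Then $H\ge\Phi(1)\ge1$ and $d^\alpha H\ge1$. Cover $\partial\Omega$ by finitely many charts and project vertically onto the graphs. We find $0<\rho\le\delta/10$ such that every $x\in\Omega$ outside a fixed compact set can be written as
\[
x=p+r_0e,\quad\text{with}\ p\in\partial\Omega,\ 0<r_0\le\rho,\ \Gamma(p,e)\cap B_{10\rho}(p)\subset\Omega.
\]
On that compact set \eqref{E:interior} gives $\log|f|\le-\theta\tau+NH$, which suffices by \eqref{E:tau}.

Let then $x=p+r_0e\in\Omega_d$, so that $r_0\ge d$. Set $r_j=K^jr_0$, and let $J$ be the last index with $r_J\le\rho$. Then $J\le N\log(1/d)$, and $K^{-\alpha J}$ is comparable to $r_0^\alpha$. Write $s_j=\log\|f\|_{L^\infty(Q_{r_j})}$. The ball $Q_{r_J}$ lies in a fixed compact subset of $\Omega$, so by \eqref{E:interior}
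\[
s_J\le-\theta\tau+NH.
\]
For $1\le j\le J$, Lemma \ref{L:4} gives
\[
s_{j-1}\le K^{-\alpha}s_j+\Phi(10r_j)+N\log(1/d).
\]
Multiply by $K^{-\alpha(j-1)}$ and sum in $j$. Since $K^{-\alpha(j-1)}\Phi(10r_j)\le Nr_0^\alpha H$ and $1\le r_0^\alpha H$, we obtain
\[
\log|f(x)|\le s_0\le K^{-\alpha J}s_J+Nr_0^\alpha H\log(1/d)\le r_0^\alpha\big(-\tau/N+NH\log(1/d)\big).
\]
When the constant in \eqref{E:tau} is large enough, the right-hand side is at most $-r_0^\alpha\tau/(2N)\le-d^\alpha\tau/(2N)$.
\end{proof}

\begin{remark}
In case (A), the $C^1$ hypothesis was used only to choose $\beta$ in Lemma \ref{L:4}. Taking $\alpha=\frac32$ there, we see that Theorems \ref{T:1} and \ref{T:2} hold for general $L$ whenever the Lipschitz constant of $\Omega$ is below a threshold which depends only on $n$, $m$, $\ell$ and the ellipticity and analyticity bounds of $L$.
\end{remark}

\begin{thebibliography}{99}
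\bibitem{AE} J. Apraiz, L. Escauriaza, \emph{Null-control and measurable sets}, ESAIM Control Optim. Calc. Var. \textbf{19} (2013), 239--254.
\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, \emph{Observability inequalities and measurable sets}, J. Eur. Math. Soc. \textbf{16} (2014), 2433--2475.
\bibitem{BD} L. Bourgeois, J. Dard\'e, \emph{About stability and regularization of ill-posed elliptic Cauchy problems: the case of Lipschitz domains}, Appl. Anal. \textbf{89} (2010), 1745--1768.
\bibitem{BM} N. Burq, I. Moyano, \emph{Propagation of smallness and control for heat equations}, J. Eur. Math. Soc. \textbf{25} (2023), 1349--1377.
\bibitem{CR} P. Cornilleau, L. Robbiano, \emph{Carleman estimates for the Zaremba boundary condition and stabilization of waves}, Amer. J. Math. \textbf{136} (2014), 393--444.
\bibitem{Eidelman} S. D. Eidelman, \emph{Parabolic Systems}, North-Holland, 1969.
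\bibitem{EMZ1} L. Escauriaza, S. Montaner, C. Zhang, \emph{Observation from measurable sets for parabolic analytic evolutions and applications}, J. Math. Pures Appl. \textbf{104} (2015), 837--867.
\bibitem{EMZ2} L. Escauriaza, S. Montaner, C. Zhang, \emph{Analyticity of solutions to parabolic evolutions and applications}, SIAM J. Math. Anal. \textbf{49} (2017), 4064--4092.
\bibitem{FGGP} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, S. Guerrero, J.-P. Puel, \emph{Null controllability of the heat equation with boundary Fourier conditions: the linear case}, ESAIM Control Optim. Calc. Var. \textbf{12} (2006), 442--465.
\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, 1983.
\bibitem{John} F. John, \emph{Continuous dependence on data for solutions of partial differential equations with a prescribed bound}, Comm. Pure Appl. Math. \textbf{13} (1960), 551--585.
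\bibitem{JohnBook} F. John, \emph{Partial Differential Equations}, 4th ed., Springer, 1982.
\bibitem{LL} C. Laurent, M. L\'eautaud, \emph{Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves}, J. Eur. Math. Soc. \textbf{21} (2019), 957--1069.
\bibitem{LR} G. Lebeau, L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations \textbf{20} (1995), 335--356.
\bibitem{LeRR} J. Le Rousseau, L. Robbiano, \emph{Spectral inequality and resolvent estimate for the bi-Laplace operator}, J. Eur. Math. Soc. \textbf{22} (2020), 1003--1094.
\bibitem{LS} L. Li, V. \v Sver\'ak, \emph{Backward uniqueness for the heat equation in cones}, Comm. Partial Differential Equations \textbf{37} (2012), 1414--1429.
\bibitem{LM} J.-L. Lions, E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications I}, Springer, 1972.
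\bibitem{MN} C. B. Morrey, L. Nirenberg, \emph{On the analyticity of the solutions of linear elliptic systems of partial differential equations}, Comm. Pure Appl. Math. \textbf{10} (1957), 271--290.
\bibitem{Phung} K. D. Phung, \emph{Remarques sur l'observabilit\'e pour l'\'equation de Laplace}, ESAIM Control Optim. Calc. Var. \textbf{9} (2003), 621--635.
\bibitem{Vekua} I. N. Vekua, \emph{New Methods for Solving Elliptic Equations}, North-Holland, 1967.
\bibitem{Vessella} S. Vessella, \emph{A continuous dependence result in the analytic continuation problem}, Forum Math. \textbf{11} (1999), 695--703.
\bibitem{ZR} E. W.-B. Zongo, L. Robbiano, \emph{Null-controllability for a fourth order parabolic equation under general boundary conditions}, arXiv:2309.02181.
\end{thebibliography}

\end{document}
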